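# Large Deviations of the L¹-norm Statistic for Anomaly Detection in Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the error probability of the eigenvector $L^1$-norm test for an embedded subgraph can be made. The background graph is Erdős–Rényi with mean degree $d=n^{\gamma+o(1)}$, where $1/(D+1)<\gamma<1/D$ for an integer $D\ge1$. Under the null hypothesis the statistic satisfies a large deviation principle with speed $d$, whereas a Haar distributed eigenvector would have tails exponentially small in $n$. The rate function is explicit and depends on $\gamma$ only through the diameter $D+1$ of the graph. For subgraphs of size $\sqrt{nd^D}\ll m\ll n$ with a fixed supercritical signal-to-noise ratio, we find the exact error exponent of the best threshold. It is strictly smaller than that of the largest eigenvalue test. For the same sizes and a diverging ratio, we prove an error floor that persists even when the subgraph is a clique.

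**Index Terms:** Subgraph detection, Erdős–Rényi graphs, eigenvectors, large deviations, error exponents

## 1 Introduction and Notation

We consider a test that declares a graph anomalous when the dominant eigenvector of its centred adjacency matrix has a small $L^1$-norm $\chi$. Kadavankandy, Cottatellucci and Avrachenkov [1] analysed this test for Erdős–Rényi (ER) graphs, following empirical work of Miller, Bliss and Wolfe [2]. They calibrate it by assuming that the null eigenvector is uniform on the sphere, so that $\chi$ is close to $\mu_0=\sqrt{2n/\pi}$. They conclude that a strong subgraph is detected practically without error. Under their assumption, concentration on the sphere would bound the false alarm probability of the threshold $t\mu_0$, $t<1$, by $e^{-c_tn}$.

We show that the true error is much larger. Suppose that the mean degree is $d=n^{\gamma+o(1)}$ with $1/(D+1)<\gamma<1/D$ and $D\ge1$. Define

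$$h(\alpha)=\alpha\log\alpha-\alpha+1,\qquad T(\alpha)=\sqrt{\frac{\alpha}{2(\alpha-1)^{D+1}}},\qquad I(t)=h\big(T^{-1}(t)\big)\quad(0<t<1). \tag{1}$$

Here $T$ is a decreasing bijection from $[2,\infty)$ onto $(0,1]$. We prove three results.

1. For fixed $0<t<1$, the false alarm probability of the threshold $t\mu_0$ is $e^{-(I(t)+o(1))d}$.
2. Suppose that the subgraph has size $\sqrt{nd^D}\ll m\ll n$ and its signal-to-noise ratio tends to $\theta\in(1,\infty)$. Then the best threshold has total error $e^{-(I(1/\theta)+o(1))d}$. The largest eigenvalue achieves the strictly better exponent $h(1+\theta^2)$.
3. For the same sizes and a diverging ratio, every threshold has total error at least $\exp(-Cd(n/m)^{1/D}\log(n/m))$, however dense the subgraph is.

False alarms are caused by a vertex of degree $\alpha d$ with $\alpha>2$. The eigenvector then places most of its mass on the first few spheres around this vertex. Those of radius at most $D$ contain $o(n)$ vertices and contribute $o(\sqrt n)$ to $\chi$. The remaining mass is $T(\alpha)^2$, and it spreads over the graph with a Gaussian profile. The main work is to exclude every other mechanism of probability $e^{-O(d)}$, including those that change the eigenvector without moving the eigenvalue.

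The closest earlier work is by Augeri and Basak [3]. For $\log n\ll d\ll n$ they obtain the upper tail of the largest eigenvalue of the centred adjacency matrix at speed $d$. This gives the false alarm exponent of the eigenvalue test. For sparse Wigner matrices with bounded weights, they also show that such a deviation forces a high degree and places some eigenvector mass on boundedly many coordinates. That information does not determine $\chi$, which depends on the exact mass and shape of the delocalized part.

The relation between high degrees and extreme eigenvalues was established at $d\asymp\log n$ in [4, 5], and the geometric profile on spheres appears in [4]. For dense Wigner matrices, the localized part of the eigenvector is studied at speed $n$ in [6]. Typical Gaussian behaviour is known for fixed projections of extreme ER eigenvectors [7] and for almost eigenvectors of random regular graphs [8]. The typical outlier $\theta+1/\theta$ and squared overlap $1-\theta^{-2}$ of a rank-one perturbation are classical; see [9]. We know of no earlier large deviation principle for $\chi$ in a sparse graph.

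Our proof groups the coordinates by magnitude and reduces the Rayleigh quotient to a sum of squares in finitely many variables. It borrows the dyadic decomposition of Kahn and Szemerédi [10] and the comparison with Gaussian optimization problems used in [11, 12]. The improved concentration for flat vectors also plays a central role in [3].

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_1$ for the largest eigenvalue, and $J$ for the all-ones matrix. Constants $c,C>0$ do not depend on $n$. An event is *negligible* if its probability is at most $e^{-Rd}$ for every fixed $R$ and all large $n$. We write $X\le Y+o_*(1)$ if $\{X>Y+\varepsilon\}$ is negligible for every $\varepsilon>0$, and $X=Y+o_*(1)$ if this holds in both directions. When such a bound is stated for a class of vectors, the negligible event is that some vector in the class violates it.

Section 2 states the problem. Section 3.1 proves the large deviation principle, and Section 3.2 derives the error bounds. Section 4 gives numerical values and Section 5 lists open cases.

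## 2 The Detection Problem

The model is that of [1]. Under $\mathcal H_0$ we observe a background graph $G_b\sim\mathcal G(n,p)$, with loops allowed. Under $\mathcal H_1$ we observe its union with an independent graph $\mathcal G(m,p_s)$ on a fixed set $V_s$ of $m$ vertices. Put

$$d=np,\qquad \delta=p_s(1-p),\qquad \theta_n=\frac{m\delta}{\sqrt d}.$$

Thus $\delta$ is the excess edge probability inside $V_s$, and $\theta_n$ is the signal-to-noise ratio. If $A$ is the observed adjacency matrix, let $\mathcal A=A-pJ$.

Let $H$ be the centred adjacency matrix of $G_b$ divided by $\sqrt d$, with its diagonal set to zero. Its entries above the diagonal are independent, centred and bounded by $d^{-1/2}$, with variance $(1-p)/n$. Let $\Delta$ be the maximum degree of $G_b$, not counting loops, and set

$$\alpha_n=\max(2,\Delta/d).$$

## 3 Algorithm and Analysis

**Algorithm: $L^1$-norm test with threshold $\tau$**

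- Compute a unit eigenvector $u$ of $\mathcal A$ for $\lambda_1(\mathcal A)$. Any choice is allowed if this eigenvalue is multiple.
- Set $\chi=\|u\|_1$.
- Declare $\mathcal H_1$ exactly when $\chi<\tau$.

We allow $\tau$ to depend on all parameters of the model. The best total errors of this test and of the eigenvalue test are

$$\mathrm{Err}_\chi=\inf_\tau\big[\mathbb P_{\mathcal H_0}(\chi<\tau)+\mathbb P_{\mathcal H_1}(\chi\ge\tau)\big],$$

$$\mathrm{Err}_\lambda=\inf_\tau\big[\mathbb P_{\mathcal H_0}(\lambda_1(\mathcal A)>\tau)+\mathbb P_{\mathcal H_1}(\lambda_1(\mathcal A)\le\tau)\big].$$

**Condition 1.** $\log n/\log d\to L$, where $D<L<D+1$ for an integer $D\ge1$.

**Condition 2.** $\sqrt{nd^D}\ll m\ll n$.

*Discussion of the Conditions:* Condition 1 is assumed throughout. It implies that $G_b$ has diameter $D+1$ with probability tending to one [13]. Condition 2 is used only when a subgraph is present.

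We record three standard facts. First, binomial tail estimates and $\log n=o(d)$ give

$$\mathbb P(\Delta>ad)=e^{-(h(a)+o(1))d}\qquad(a>1). \tag{2}$$

Second, let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by $1$. If the variances in each row sum to at most $\sigma^2$, and $\sigma^2\ge\log n$, then [14]

$$\mathbb P(\|X\|\ge C\sigma+r)\le e^{-cr^2}\qquad(r\ge0). \tag{3}$$

So in proving an $o_*(1)$ bound we may assume $\|H\|\le K$ for an arbitrary large constant $K$. This implies $\alpha_n\le2K^2$.

Third, let $Z=\sup\sum_{i<j}c_{ij}H_{ij}$ over a deterministic family of arrays with $\sum c_{ij}^2\le C$ and $|c_{ij}|\le\kappa$. Talagrand's inequality, in the form of [15, Theorem 1.1(c)], gives

$$\mathbb P(Z\ge\mathbb EZ+\varepsilon)\le\exp\left(-\frac{\varepsilon^2}{2C/n+\kappa d^{-1/2}(4\mathbb EZ+3\varepsilon)}\right). \tag{4}$$

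### 3.1 Large deviations under $\mathcal H_0$

Extend $I$ by setting $I(1)=0$ and $I(t)=\infty$ for $t\notin(0,1]$.

**Theorem 1.** *Under Condition 1 and $\mathcal H_0$, we have $\chi/\mu_0=T(\alpha_n)+o_*(1)$. The ratio $\chi/\mu_0$ satisfies a large deviation principle with speed $d$ and good rate function $I$. In particular,*

$$\mathbb P_{\mathcal H_0}(\chi<t\mu_0)=e^{-(I(t)+o(1))d}\qquad(0<t<1).$$

The rate function jumps at $1$, since $I(1^-)=2\log2-1$. This limits the calibration in [1]. For a requested level $e^{-rd}$, the Gaussian threshold used there is $\mu_0-O(\sqrt d)=(1-o(1))\mu_0$. Its actual false alarm probability is therefore at least $e^{-(2\log2-1+o(1))d}$, however large the constant $r$ is.

We deduce Theorem 1 from a statement that will also cover $\mathcal H_1$. Either let $\theta=0$ and $v=0$, or fix $\theta>0$, assume Condition 2 and let $v=m^{-1/2}\mathbf 1_{V_s}$. Put $z_n=\max(\theta,\sqrt{\alpha_n-1})$.

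**Proposition 1.** *Let $M$ be a random symmetric matrix with $\|M-H-\theta vv^T\|=o_*(1)$, and let $u$ be a unit eigenvector for $\lambda_1(M)$.*

*(i) We have $\lambda_1(M)=z_n+1/z_n+o_*(1)$ and $\|H\|\le2\sqrt{\alpha_n}+o_*(1)$.*

*(ii) If $\theta\le1$, then $\|u\|_1/\mu_0=T(\alpha_n)+o_*(1)$.*

*(iii) If $\theta>1$, then $\|u\|_1/\mu_0\le1/\theta+o_*(1)$. On the event $\alpha_n=2$ we have $\|u\|_1/\mu_0=1/\theta+o_*(1)$.*

*Proof of Theorem 1:* Under $\mathcal H_0$ we have $\|\mathcal A/\sqrt d-H\|\le d^{-1/2}$, so part (ii) gives the first claim. By (2), $\alpha_n$ satisfies a large deviation principle on $[2,\infty)$, with good rate function equal to $0$ at $2$ and to $h$ elsewhere. The contraction principle and exponential equivalence complete the proof. $\square$

#### 3.1.1 Interactions between coordinates of different magnitudes

Define

$$\mathcal V(a)=\{x:\|x\|\le1,\ \|x\|_\infty^2\le d^{-a}\},\qquad \mathcal V(a,b)=\{x\in\mathcal V(a):|\operatorname{supp}x|\le d^b\}.$$

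The exponents in the following lemmas are fixed. Lemmas 1–4 also hold for $-H$, with the same proofs.

**Lemma 1.** *If $0\le a<b<\min(a+1,L)$, then $x^THy=o_*(1)$ for $x,y\in\mathcal V(a,b)$.*

*Proof:* Choose $\eta>0$ such that, for large $n$,

$$2d^b\le n^{1-3\eta},\qquad 2d^{b-a}\le dn^{-4\eta},\qquad d\le n^{1-4\eta}.$$

Let $k\le l$ be powers of two in $[d^a,2d^b]$. Let $\mathcal U_k$ consist of the vectors with at most $k$ nonzero entries, each bounded by $k^{-1/2}$. The maximum of $|x^THy|$ on $\mathcal U_k\times\mathcal U_l$ is attained at a pair with entries in $\{0,\pm k^{-1/2}\}$ and $\{0,\pm l^{-1/2}\}$. There are at most $(2n+1)^{2l}$ such pairs.

Put $w=\sqrt{dkl}$, so that $w\ge ln^{2\eta}$, and put $r=n^{-\eta}+d/(w\sqrt{\log n})$. For a fixed pair, $x^THy$ is a sum of independent centred terms bounded by $2/w$, with total variance at most $2/n$. Bennett's inequality gives $\mathbb P(|x^THy|\ge r)\le2e^{-E}$, where

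$$E=\frac{rw}4\log\Big(1+\frac{rn}w\Big)\ge\frac18\min(rw,r^2n)\ge\frac{ln^\eta}8.$$

If $w\ge dn^{2\eta}$, the same inequality gives $E\ge dn^\eta/8$. Otherwise $rn/w\ge n^\eta$, and $E\ge\eta d\sqrt{\log n}/4$. Thus $E\gg d+l\log n$ uniformly, and the union of all these events is negligible.

We also have the deterministic bound $|x^THy|\le\sqrt{kl/d}=w/d$. Outside a negligible event, the maximum on $\mathcal U_k\times\mathcal U_l$ is therefore at most

$$\varepsilon_{kl}=n^{-\eta}+\min\Big(\frac wd,\frac d{w\sqrt{\log n}}\Big).$$

This expression is symmetric in $k,l$. Summing two geometric series shows that its row sums are $O(n^{-\eta}\log n+(\log n)^{-1/4})$.

Now order the entries of $x\in\mathcal V(a,b)$ by decreasing modulus and cut at the ranks $k$. This gives $x=\sum_kc_kx^{(k)}$ with $x^{(k)}\in\mathcal U_k$. The first coefficient is at most $\sqrt2$. Each later $c_k$ may be taken to be $\sqrt k$ times the modulus of the entry of rank $k/2$. Hence $\sum c_k^2\le6$. Decompose $y$ in the same way and apply the Schur test to $(\varepsilon_{kl})$. $\square$

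**Lemma 2.**

*(a) If $b'>b+1$, then $x^THy=o_*(1)$ for $x\in\mathcal V(0,b)$ and $y\in\mathcal V(b')$.*

*(b) If $0<b<(L-D)/2$, then $\|Hx\|\le\sqrt{\alpha_n}\|x\|+o_*(1)$ for $x\in\mathcal V(0,b)$.*

*(c) If $1<b<b'<L$, then $x^THy\le\|x\|\|y\|+o_*(1)$ for $x\in\mathcal V(b'-1,b)$ and $y\in\mathcal V(b')$.*

*Proof:* (a) Each column of $H$ has $L^1$-norm at most $(\alpha_n+1)\sqrt d$. Hence $|x^THy|\le(\alpha_n+1)d^{(1+b-b')/2}$.

(b) Let $S=\operatorname{supp}x$ and $s=|S|\le d^b=o(\sqrt d)$. Since $2b<L-1$, there is $\eta>0$ with $s^2pn^{2\eta}\le1$. The centring of $H$ contributes at most $\sqrt{ps}$ to $\|Hx\|$, and the rows in $S$ contribute at most $s/\sqrt d$. Both are $o(1)$.

For $j\notin S$, let $N_j$ be the number of neighbours of $j$ in $S$. In the uncentred matrix, the rows with $N_j=1$ contribute at most $\alpha_n\|x\|^2$ to the squared norm. By Cauchy–Schwarz, the other rows contribute at most $Y_S/d$, where $Y_S=\sum_jN_j\mathbf 1\{N_j\ge2\}$. For fixed $S$ the $N_j$ are independent binomials, so

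$$\mathbb E\,n^{\eta Y_S}\le\Big(1+\sum_{k\ge2}(spn^\eta)^k\Big)^n\le e^{2d}.$$

Thus $\mathbb P(Y_S\ge\varepsilon d)\le e^{2d-\varepsilon\eta d\log n}$. There are only $e^{o(d)}$ sets $S$.

(c) Fix $x$ and $r\in[0,1]$. Let $Z$ be the supremum of $x^THy$ over $y\in\mathcal V(b')$ with $\|y\|\le r$. Then $\mathbb EZ\le r\,\mathbb E\|Hx\|\le r\|x\|$. We can take $\kappa=2d^{1/2-b'}$ in (4), which gives the tail bound $e^{-c_\varepsilon d^{b'}}$.

Take a union bound over a fine finite grid of values of $r$, and over an $n^{-2}$-net of the vectors $x$ with each possible support. There are $e^{O(d^b\log n)}$ choices, and $d+d^b\log n=o(d^{b'})$. The approximation error in $x$ vanishes because $\|H\|\le n$. $\square$

#### 3.1.2 Gaussian comparison for the small coordinates

Let $g\sim\mathcal N(0,I_n/n)$ be independent of $H$.

**Lemma 3.** *Let $L-1<a<L$. Uniformly over deterministic nonempty sets $\mathcal Y\subset\mathcal V(a)$ and bounded functions $f$ on $\mathcal Y$,*

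$$\mathbb E\sup_{y\in\mathcal Y}\{y^THy+f(y)\}\le\mathbb E\sup_{y\in\mathcal Y}\{2\|y\|\langle g,y\rangle+f(y)\}+o(1).$$

*Proof:* Partition the unit ball into $e^{O(n\log n)}$ cells of diameter at most $n^{-2}$. In each cell that meets $\mathcal Y$, keep one point of $\mathcal Y$ where $f$ is within $1/n$ of its supremum on that cell. This reduces the claim to the case $\log|\mathcal Y|=O(n\log n)$.

Choose $b\in(a,L)$ with $a+b>2L-1$. Let $y^\sharp\in\mathcal V(a,b)$ retain the entries of $y$ with $y_i^2>d^{-b}$. Let $W$ be a symmetric Gaussian matrix with the same means and covariances as $H$. For both $X=H$ and $X=W$,

$$\mathbb E\sup_y|(y^\sharp)^TXy^\sharp|\to0.$$

For $H$ this follows from Lemma 1 and $\|H\|\le n$. For $W$, a union bound over supports gives $O(\sqrt{d^b\log n/n})$.

For a symmetric $X$ with zero diagonal, write

$$Q_y(X)=y^TXy-(y^\sharp)^TXy^\sharp=\sum_ec_e(y)X_e,$$

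where $e$ runs over pairs $i<j$. We have $\sum_ec_e^2\le2$ and $|c_e|\le\kappa:=2d^{-(a+b)/2}$. By the choice of $b$, $\kappa/\sqrt d\le n^{-1-\eta}$ for some $\eta>0$. With $N=n\log^2n$, the function

$$F(X)=\frac1N\log\sum_{y\in\mathcal Y}e^{N(Q_y(X)+f(y))}$$

is within $O(1/\log n)$ of $\max_y(Q_y(X)+f(y))$.

Put $X_s=\sqrt sH+\sqrt{1-s}\,W$. For a centred two-valued variable $\xi$, the expectation $\mathbb E[\xi\psi(\xi)]$ equals $\operatorname{Var}\xi$ times the difference quotient of $\psi$ between the two values. This identity, the mean value theorem and Gaussian integration by parts give

$$\Big|\frac{\mathrm d}{\mathrm ds}\mathbb EF(X_s)\Big|\le\frac1{2n\sqrt d}\sum_e\mathbb E\sup_{X'}|\partial_e^3F(X')|.$$

Here $X'$ is obtained from $X_s$ by moving entry $e$ by at most $d^{-1/2}$.

The derivative $|\partial_e^3F|$ is at most $8N^2$ times the average of $|c_e(y)|^3$ under the weights proportional to $e^{N(Q_y+f(y))}$. Passing from $X_s$ to $X'$ changes these weights by a factor at most $e^{2N\kappa/\sqrt d}\le2$. We may therefore sum over $e$ using the weights of $X_s$. The resulting bound is $16N^2\kappa/(n\sqrt d)=o(1)$, so $H$ can be replaced by $W$.

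Up to an error of expected norm $o(1)$, $W$ is a GOE matrix $G$ with off-diagonal variance $1/n$. The mean square increment of $2\|y\|\langle g,y\rangle$ between $y$ and $y'$ exceeds that of $y^TGy$ by

$$\frac2n\Big[(\|y\|^2-\|y'\|^2)^2+2\big(\|y\|\|y'\|-\langle y,y'\rangle\big)^2\Big]\ge0.$$

The Sudakov–Fernique inequality says that, of two Gaussian vectors with equal means, the one with larger increments has the larger expected maximum [16]. Apply it with mean $f$. $\square$

Let $q$ be the unit vector proportional to $(\Phi^{-1}(i/(n+1)))_{i\le n}$, where $\Phi$ is the standard normal distribution function. The empirical laws of the entries of $\sqrt nq$ and $\sqrt ng$ converge to $\mathcal N(0,1)$ in the quadratic Wasserstein distance. Consequently,

$$\|q\|_1\sim\mu_0,\qquad\mathbb E\min_\pi\|g-\pi q\|\to0,$$

where $\pi$ runs over coordinate permutations. Also, any $o(n)$ coordinates of $q$ have Euclidean norm $o(1)$. Define

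$$\Gamma(w)=\max_\pi\langle w,\pi q\rangle\in[0,\|w\|],\qquad P=I_n-vv^T.$$

**Lemma 4.**

*(a) Let $D<b<b'<L$. For $x\in\mathcal V(b'-1,b)$ and $y\in\mathcal V(b')$ with disjoint supports,*

$$y^THy+2y^THx\le2\|Py\|\sqrt{\|x\|^2+\|y\|^2}+o_*(1).$$

*(b) Let $\max(1/2,L-1)<a<L$. For $w\in\mathcal V(a)$,*

$$w^THw\le2\|w\|\Gamma(w)+o_*(1).$$

*Proof:* (a) Fix $x$ and $r,s\in[0,1]$. Let $Z$ be the supremum of the left side over admissible $y$ with $\|y\|\le r$ and $\|Py\|\le s$. Let $\xi$ be the restriction of $Hx$ to the complement of $\operatorname{supp}x$. It is independent of the entries that occur in $y^THy$. Condition on $\xi$ and apply Lemma 3 with $f(y)=2\langle y,\xi\rangle$. This gives

$$\mathbb EZ\le2s\,\mathbb E\sup_{0\le\rho\le r}\|\rho g+\xi\|+2\,\mathbb E\big(|\langle v,g\rangle|+|\langle v,\xi\rangle|\big)+o(1).$$

We have $\mathbb E\|g\|^2=1$ and $\mathbb E\|\xi\|^2\le\|x\|^2$. Each of $\langle g,\xi\rangle$, $\langle v,g\rangle$ and $\langle v,\xi\rangle$ has second moment at most $1/n$. Hence $\mathbb EZ\le2s\sqrt{r^2+\|x\|^2}+o(1)$, uniformly in $x$. Now use (4) with $\kappa=O(d^{1/2-b'})$. Take the same union bound as in Lemma 2(c), with a finite grid for $(r,s)$.

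(b) We have $\langle g,w\rangle\le\Gamma(w)+\min_\pi\|g-\pi q\|$. By Lemma 3, the supremum of $w^THw$ over $w\in\mathcal V(a)$ with $\|w\|\le r$ and $\Gamma(w)\le s$ has mean at most $2rs+o(1)$. With $\kappa=2d^{-a}$, the bound (4) is $\exp(-c_\varepsilon\min(n,d^{a+1/2}))$, which is negligible. Use a finite grid for $(r,s)$. $\square$

#### 3.1.3 A lower bound on the dominant eigenvalue

**Lemma 5.** *We have $\lambda_1(H+\theta vv^T)\ge z_n+1/z_n-o_*(1)$.*

*Proof:* Let $H'$ be either $H$ or a minor obtained by deleting one vertex. For a continuous function $F$ vanishing at infinity, let $\bar F$ be its integral against the semicircle law on $[-2,2]$. We first show that

$$\frac1n\sum_j|F(H')_{jj}-\bar F|=o_*(1). \tag{5}$$

By linearity and uniform approximation, it suffices to take $F(x)=(x-\zeta)^{-1}$ with $\zeta\notin\mathbb R$. The entrywise semicircle law [17] says that $F(H')_{jj}\to\bar F$ in probability, so the mean of the left side tends to zero. Resampling entries in one row and column changes $F(H')$ by a matrix of rank at most two and bounded norm. The left side then changes by $O(1/n)$. The bounded differences inequality gives a tail bound $e^{-c_\varepsilon n}$, which proves (5). In particular, $\lambda_1(H)\ge2-o_*(1)$.

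Next let $U$ contain each index independently with probability $r$, independently of $H'$, where $p\le r=o(1)$. Put $\xi=(\mathbf 1_U-r\mathbf 1)/\sqrt{nr}$. We claim that, for real $F$ and any constant $K$,

$$\xi^TF(H')\xi=\frac{|U|}{nr}\bar F+o_*(1)\qquad\text{on the event }|U|\le Knr. \tag{6}$$

The diagonal terms sum to $(nr)^{-1}\sum_{j\in U}F(H')_{jj}+O(r)$. Fix $\varepsilon,\eta>0$. By (5), outside a negligible event at most $\eta n$ diagonal entries differ from $\bar F$ by more than $\varepsilon$. The conditional probability that $U$ contains at least $\varepsilon nr$ of these indices is at most $(e\eta/\varepsilon)^{\varepsilon nr}$. Since $\eta$ is arbitrary and $nr\ge d$, the diagonal terms give the right side of (6).

The off-diagonal sum is $X=4\,\mathbb E_S\langle\xi_{S^c},F(H')\xi_S\rangle$, where $S$ is a uniformly random set of indices. The Kearns–Saul inequality [18] bounds the moment generating function of a centred Bernoulli$(r)$ variable at $s$ by $\exp\big(\frac{(1-2r)s^2}{4\log((1-r)/r)}\big)$. Apply Jensen's inequality in $S$, and then integrate over $\xi_{S^c}$ with $\xi_S$ and $H'$ fixed. We obtain

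$$\mathbb E\big[e^{sX};\ \|\xi\|^2\le K+1\big]\le\exp\Big(\frac{Cs^2}{nr\log(1/r)}\Big)\qquad(s\in\mathbb R).$$

Since $nr\log(1/r)\gg d$, Chernoff's bound proves (6).

Now fix $\zeta>1$ and put $\lambda=\zeta+1/\zeta$. Let $f$ be continuous and compactly supported, with $f(x)=1/(\lambda-x)$ on $[-2,2]$. Then $\bar f=1/\zeta$.

For a vertex $i$, let $H'$ be its minor and let $\xi$ be its column. Apply (6) with $r=p$ and $F=2f+(x-\lambda)f^2$. Simultaneously for all $i$, the quadratic form of $H-\lambda$ at $e_i+f(H')\xi$ equals

$$-\lambda+\frac{\deg(i)}{d\zeta}+o_*(1).$$

Its main term is positive when $\zeta^2<\deg(i)/d-1$.

If $\theta>0$, apply (6) with $r=m/n$ and condition on $|U|=m$, an event of probability at least $1/(n+1)$. The law of $H$ is permutation invariant and $m=o(n)$, so $v^TF(H)v=\bar F+o_*(1)$. The quadratic form of $H+\theta vv^T-\lambda$ at $f(H)v$ is therefore $-1/\zeta+\theta/\zeta^2+o_*(1)$. Its main term is positive when $\zeta<\theta$.

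Since $\theta vv^T$ is positive semidefinite, the lemma follows by letting $\zeta$ run over a fine finite grid. $\square$

#### 3.1.4 Proof of Proposition 1

Suppose that one of the conclusions fails by $\varepsilon$, with probability at least $e^{-Cd}$, along a subsequence. Lemmas 1, 2, 4 and 5, with rational exponents and tolerances, exclude countably many negligible events. The same is true of the hypothesis on $M$.

By (3) and diagonal extraction, there is then a deterministic sequence of realizations on which the conclusion fails, $\|H\|$ is bounded, and all these estimates hold with errors tending to zero. The estimates extend to real exponents, because their constraints are strict and the classes can be slightly enlarged. We show that every such sequence has a subsequence on which the conclusions hold, which is a contradiction.

*Step 1: Reduction to finitely many variables.* Let $\ell_i=-\log(u_i^2)/\log d\in[0,\infty]$. For an interval $E$, let $u_E$ retain the coordinates with $\ell_i\in E$. Pass to a subsequence on which $\alpha_n\to\alpha$, $z_n\to z$, and the measures $\sum_iu_i^2\delta_{\ell_i}$ converge weakly on $[0,\infty]$. Choose $0<\phi<(L-D)/2$ so that the limit measure has no atom at $\phi,1+\phi,\dots,D+\phi$. Split $u$ into

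$$x_0=u_{[0,\phi]},\qquad x_k=u_{(k-1+\phi,\,k+\phi]}\quad(1\le k\le D),\qquad y=u_{(D+\phi,\infty]}.$$

Passing to a further subsequence, assume that

$$\|x_k\|\to\rho_k,\qquad\|Py\|\to\beta,\qquad\langle v,y\rangle\to\nu.$$

Then $\sum_k\rho_k^2+\beta^2+\nu^2=1$. Put $R=(\rho_D^2+\beta^2+\nu^2)^{1/2}$. If $v\ne0$, Condition 2 gives $|\langle v,x_k\rangle|^2\le d^{D+\phi}/m\to0$.

For small $\eta>0$, delete the coordinates with $\ell_i$ within $\eta$ of a cut point $k+\phi$. The trimmed vectors satisfy

$$x_0\in\mathcal V(0,\phi),\qquad x_k\in\mathcal V(k-1+\phi+\eta,\,k+\phi-\eta),\qquad y\in\mathcal V(D+\phi+\eta).$$

The norm of the deleted part vanishes when $n\to\infty$ and then $\eta\to0$. Since $\|H\|$ is bounded, the lemmas apply to the untrimmed blocks with errors $o(1)$.

Lemma 1 gives $x_k^THx_k\to0$. Lemma 2(a) removes the interactions between nonconsecutive blocks, where $y$ counts as block $D+1$. Lemmas 2(b), 2(c) and 4(a) bound the remaining terms:

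$$\begin{aligned}x_0^THx_1&\le\sqrt\alpha\,\rho_0\|x_1\|+o(1),\\ x_k^THx_{k+1}&\le\rho_k\|x_{k+1}\|+o(1)\qquad(1\le k<D),\\ y^THy+2y^THx_D&\le2\beta R+o(1).\end{aligned} \tag{7}$$

The first two bounds also hold when $x_1$ or $x_{k+1}$ is replaced by its restriction to any set of coordinates. It follows that $\limsup u^TMu\le\Psi$, where

$$\Psi=2\sqrt\alpha\,\rho_0\rho_1+2\sum_{k=1}^{D-1}\rho_k\rho_{k+1}+2\beta R+\theta\nu^2.$$

Expanding the squares verifies the identity

$$\begin{aligned}z\Big(z+\frac1z-\Psi\Big)={}&(\sqrt\alpha\,\rho_0-z\rho_1)^2+\sum_{k=1}^{D-1}(\rho_k-z\rho_{k+1})^2+(R-z\beta)^2\\&+(z^2+1-\alpha)\rho_0^2+z(z-\theta)\nu^2.\end{aligned} \tag{8}$$

Every term on the right is nonnegative, so $\Psi\le z+1/z$. Together with Lemma 5, this proves the first claim in (i). The upper bound applies equally to $H$ and $-H$ with $\theta=0$. In that case $z+1/z\le2\sqrt\alpha$, which proves the second claim.

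*Step 2: The masses.* Lemma 5 forces every term in (8) to vanish and every bound in (7) to be an asymptotic equality. Thus

$$\sqrt\alpha\,\rho_0=z\rho_1,\qquad\rho_k=z\rho_{k+1}\quad(1\le k<D),\qquad R=z\beta. \tag{9}$$

In particular $R>0$, since otherwise all the masses would vanish.

Suppose that $\theta\le1$, so that $z^2=\alpha-1$. If $z>1$, the last term of (8) gives $\nu=0$. If $z=1$, the equation $R=\beta$ gives $\nu=0$. Hence $\rho_D^2=(z^2-1)\beta^2$, and (9) yields

$$\sum_{k=1}^D\rho_k^2+\beta^2=z^{2D}\beta^2,\qquad\rho_0^2=z^{2D}\beta^2\,\frac{z^2-1}{z^2+1}.$$

These two quantities sum to $1$, so $\beta=T(\alpha)$.

Suppose that $\theta>1$. Then $\beta=R/z\le1/\theta$. If moreover $\alpha=2$, then $z=\theta$, and (8) forces $\rho_0=0$. By (9), all $\rho_k$ vanish, so $R=1$ and $\beta=1/\theta$.

It remains to prove that $\|u\|_1/\mu_0\to\beta$.

*Step 3: The blocks are flat.* We show by induction on $k=1,\dots,D$ that

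$$\|u_{(k-1+\phi,\,b]}\|\to0\qquad\text{whenever }k-1+\phi<b<k. \tag{10}$$

By (9), the $\rho_k$ are either all zero or all positive, and only the second case needs proof.

Let $x'$ be the vector in (10). For $k=1$, both $x_0$ and $x'$ lie in $\mathcal V(0,b)$. For $k>1$, choose $a\in(b-1,k-1)$. Then $x'\in\mathcal V(a,b)$, and by induction $x_{k-1}$ is within $o(1)$ of this class. In both cases Lemma 1 gives $x_{k-1}^THx'\to0$.

Apply (7) to the restriction $x_k-x'$ and compare with the equality for $x_k$. This gives $\liminf\|x_k-x'\|\ge\rho_k$, which proves (10).

*Step 4: The remainder is Gaussian.* Choose $a$ with $\max(1/2,L-1)<a<D$, and put $w=u_{(a,\infty]}\in\mathcal V(a)$. By (10), $\|w-x_D-y\|\to0$. Hence $\|w\|\to R$, and the equality in (7) gives $w^THw\to2\beta R$. Lemma 4(b) now implies $\liminf\Gamma(w)\ge\beta$.

The vector $x_D+y-Py$ has bounded norm and $o(n)$ nonzero entries. Its inner products with all the vectors $\pi q$ therefore tend to zero uniformly. So there are permutations $\pi$ with $\langle Py,\pi q\rangle\ge\beta-o(1)$. Since $\|Py\|\to\beta$, we conclude that

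$$\|Py-\beta\,\pi q\|\to0.$$

Finally, $u-Py$ has bounded norm and $o(n)$ nonzero entries. By Cauchy–Schwarz, $\|u\|_1=\beta\|q\|_1+o(\sqrt n)=(\beta+o(1))\mu_0$. $\square$

### 3.2 Error probabilities under $\mathcal H_1$

#### 3.2.1 Bounded signal-to-noise ratio

**Theorem 2.** *Assume Conditions 1 and 2, and let $\theta_n\to\theta\in(0,\infty)$.*

*(a) If $\theta\le1$, the conclusions of Theorem 1 hold under $\mathcal H_1$ as well.*

*(b) If $\theta>1$, then*

$$\mathrm{Err}_\chi=e^{-(I(1/\theta)+o(1))d},\qquad\mathrm{Err}_\lambda=e^{-(h(1+\theta^2)+o(1))d},$$

*and $I(1/\theta)<h(1+\theta^2)$.*

Part (a) shows that, for $\theta\le1$, a threshold $t\mu_0$ with fixed $t\in(0,1)$ has the same exponent for detection as for false alarm. To prove the theorem we check that the randomness of the added edges can be ignored.

**Lemma 6.** *Under $\mathcal H_1$ and the assumptions of Theorem 2, $\|\mathcal A/\sqrt d-H-\theta vv^T\|=o_*(1)$.*

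*Proof:* The observed edges that are absent from $G_b$ form a graph with law $\mathcal G(m,\delta)$. Its mean adjacency matrix is $\theta_n\sqrt d\,vv^T$. Loops contribute $O(d^{-1/2})$ to the norm, and passing to a principal submatrix does not increase the norm. It therefore suffices to show that $\|B-\mathbb EB\|/\sqrt d=o_*(1)$ for the loopless adjacency matrix $B$ of $\mathcal G(n,\delta)$.

By Condition 2, $\delta/p\le\theta_n\sqrt{n/d^{D+1}}\to0$. Fix $\varepsilon\in(0,1)$ and $0<\kappa<\varepsilon^2/30$. Write $B=B'-B''$, where $B'$ and $B''$ are the adjacency matrices of nested ER graphs with edge probabilities $\kappa p+\delta$ and $\kappa p$. Both satisfy Condition 1.

Apply the norm bound in Proposition 1(i) to each of them. Outside a negligible event, its centred norm exceeds $\varepsilon\sqrt d$ only if it has a vertex of degree at least $\varepsilon^2d/9$. The probability of such a vertex is at most $n(30\kappa/\varepsilon^2)^{\varepsilon^2d/9}$. Since $\kappa$ is arbitrary, the event $\|B-\mathbb EB\|>2\varepsilon\sqrt d$ is negligible. $\square$

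*Proof of Theorem 2:* By Lemma 6, Proposition 1 applies to $M=\mathcal A/\sqrt d$. Part (a) follows in the same way as Theorem 1.

For (b), fix a small $\varepsilon>0$. The threshold $(1/\theta+\varepsilon)\mu_0$ has negligible miss probability, by Proposition 1(iii). By Theorem 1, its false alarm exponent is $I(1/\theta+\varepsilon)$.

Conversely, $\alpha_n=2$ with probability tending to one, so $\chi/\mu_0\to1/\theta$ in probability under $\mathcal H_1$. Every threshold below $(1/\theta-\varepsilon)\mu_0$ thus has miss probability $1-o(1)$. Every other threshold has false alarm probability at least $e^{-(I(1/\theta-\varepsilon)+o(1))d}$. Letting $\varepsilon\to0$ gives the formula for $\mathrm{Err}_\chi$.

Under $\mathcal H_1$, Proposition 1(i) shows that $\lambda_1(\mathcal A)/\sqrt d\ge\theta+1/\theta-o_*(1)$, with convergence to $\theta+1/\theta$ in probability. Under $\mathcal H_0$, the same proposition and (2) show that the probability of exceeding $\zeta+1/\zeta$ has exponent $h(1+\zeta^2)$ for $\zeta>1$, in agreement with [3, Theorem 1.9]. The preceding argument then gives the formula for $\mathrm{Err}_\lambda$.

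Finally,

$$T(1+\theta^2)^2=\frac{1+\theta^2}{2\theta^{2D+2}}<\frac1{\theta^2}.$$

Hence $T^{-1}(1/\theta)<1+\theta^2$, and $h$ is strictly increasing on $[2,\infty)$. $\square$

#### 3.2.2 An error floor for strong signals

The analysis in [1] assumes $m\delta=\Omega((d\log n)^{2/3})$, which implies $\theta_n\to\infty$. In this regime we have a lower bound that does not depend on the density of the subgraph.

**Theorem 3.** *Assume Conditions 1 and 2, and let $\theta_n\to\infty$. There is a constant $C$, depending only on $D$, such that for large $n$*

$$\mathrm{Err}_\chi\ge\exp\Big(-Cd\,(n/m)^{1/D}\log(n/m)\Big).$$

*In contrast, $\mathrm{Err}_\lambda\le2e^{-c\theta_n^2d}$.*

*Proof:* Under either hypothesis, the variances in each row of $\mathcal A$ sum to at most $d+m\delta=o((m\delta)^2)$. By (3), the eigenvalue threshold $m\delta/2$ gives the bound on $\mathrm{Err}_\lambda$.

Under $\mathcal H_1$, (3) also gives $\|\mathcal A/(m\delta)-vv^T\|\to0$ in probability. Hence $|\langle u,v\rangle|\to1$, and $\chi\ge\sqrt m\,|\langle u,v\rangle|\ge\sqrt m/2$ with probability tending to one. It therefore suffices to bound $\mathbb P_{\mathcal H_0}(\chi<\sqrt m/2)$ from below.

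Put $a=C_1(n/m)^{1/D}$, with $C_1$ to be chosen. The conditions give $a\to\infty$ and $a=o(\sqrt{n/d^D})$. In particular, $a\le d$ and $ad=o(n)$. Let $M'$ be the minor of $\mathcal A/\sqrt d$ without vertex $1$, and let $\xi$ be the first column without its diagonal entry. Consider two independent events:

- Vertex $1$ has exactly $k=\lceil ad\rceil$ other neighbours. This has probability at least $((n-1)p/k)^ke^{-2d}\ge e^{-Cad\log a}$.
- We have $\|M'\|\le C$, and every column of $M'$ has $L^1$-norm at most $3\sqrt d$. This has probability $1-o(1)$, by (2) and (3).

On their intersection, $\|\xi\|\sim\sqrt a$, $\|\xi\|_1\le2a\sqrt d$ and $\lambda:=\lambda_1(\mathcal A)/\sqrt d\ge\sqrt a/2$. The eigenvector equation gives

$$(u_2,\dots,u_n)^T=u_1\sum_{j\ge0}\lambda^{-j-1}(M')^j\xi.$$

Each term with $j<D$ has $L^1$-norm at most $Ca(d/a)^{D/2}$. The sum of the remaining terms has Euclidean norm at most $Ca^{-D/2}$. Hence, with $C$ independent of $C_1$,

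$$\chi\le1+Ca^{-D/2}\big(ad^{D/2}+\sqrt n\big)\le1+2CC_1^{-D/2}\sqrt m.$$

This is less than $\sqrt m/2$ when $C_1$ is large. $\square$

## 4 Numerical Values

For $D=1$, that is, $1/2<\gamma<1$, the rate function is

$$I(t)=h\Big(1+\frac{1+\sqrt{1+8t^2}}{4t^2}\Big)\qquad(0<t<1).$$

The table evaluates the exponents of Theorem 2 at $\theta=2$.

| Range of $\gamma$ | Diameter | $L^1$-norm test | Eigenvalue test |
|---|---|---|---|
| $(1/2,1)$ | 2 | 2.18 | 4.05 |
| $(1/3,1/2)$ | 3 | 1.05 | 4.05 |
| $(1/4,1/3)$ | 4 | 0.79 | 4.05 |

As $\theta\to\infty$, the first exponent has order $\theta^{2/D}\log\theta$ and the second has order $\theta^2\log\theta$. For fixed $\theta>1$, the first tends to $2\log2-1\approx0.39$ as $D\to\infty$.

## 5 Conclusions and Future Work

Under Condition 1, the null value of $\chi$ is determined to first order by the maximum degree and the diameter, outside an event whose probability is smaller than every exponential in $d$. This gives the exact false alarm exponent. For subgraphs satisfying Condition 2, it also gives the best error exponent at a fixed supercritical signal-to-noise ratio. These are limits of the $L^1$-norm test rather than of the detection problem, as the comparison with the eigenvalue test shows.

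Our results do not cover integer values of $1/\gamma$, subpolynomial degrees, or subgraph sizes outside Condition 2. When $d^D\asymp n$, the sphere of radius $D$ contains a positive fraction of the vertices, and we expect Poisson variables to enter the rate function. When $\log n\ll d=n^{o(1)}$, formula (1) suggests that the rate equals $2\log2-1$ throughout $(0,1)$.
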